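# Colors versus Turing Jumps in Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gold's model of identification in the limit, one bit of annotation per example makes every countable collection of infinite languages learnable, even when each language is annotated without reference to the others. Charikar, Kleinberg and Pabbaraju proved this by transfinite recursion. They also showed that every Borel annotation rule with finitely many colors fails on some collection. We ask how complicated the languages that defeat an explicit rule must be. As in their work, languages are infinite and the learner has unlimited computing power.

We construct a one-bit rule, computable from the second Turing jump of the language being annotated, that works for every countable collection in which no language computes all hyperarithmetic sets. In particular, it handles all hyperarithmetic languages at once.

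For rules that use a single jump, we determine the exact tradeoff. For $k\ge2$ and a computable ordinal $\alpha$, such a rule with $k$ colors can handle the languages computable from $\emptyset^{(\alpha)}$ if and only if $\alpha<\omega^{k-1}$. It follows that for every $k\ge 2$, some Borel family of languages needs exactly $k$ colors under rules of Baire class one.

## 1 Introduction

Positive examples alone say little about a language. In Gold's model [Gol67], an adversary picks a target from a countable collection of languages and lists its strings in any order. A learner makes a guess after each string, and it *identifies the collection in the limit* if, for every target and listing, all but finitely many guesses are correct. Angluin [Ang80] characterized when this can be done. Even the collection of cofinite languages is out of reach.

**Terminal colorings.** Annotated examples change the situation. Charikar, Kleinberg and Pabbaraju first studied colors attached to each symbol of an example [CKP26b], and then *terminal colorings*, which attach one color to the whole example [CKP26a]. A *$k$-coloring scheme* gives every infinite language $L$ a coloring $c_L:L\to\{0,\dots,k-1\}$ that depends on $L$ alone. They proved that a single 2-coloring scheme makes all countable collections identifiable, and that no Borel scheme with a finite palette does. Mehrotra, Saberi, Velegkas and Yi [MSVY26] have since studied these annotations when the number of examples needed must be bounded independently of their order.

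The Borel lower bound obtains its hard languages from the Galvin–Prikry theorem [GP73], and does not locate them. Can it be strengthened to produce, say, arithmetically definable languages? Or does some explicit scheme work for all such languages? The collection-dependent coloring in [CKP26a] does not settle this, since it consults a list of the entire collection. We want a rule that looks only at $L$, and that is much simpler than the languages it handles.

**The present work: an explicit one-bit scheme.** We measure a scheme by the number of Turing jumps of $L$ needed to compute $c_L$, using one algorithm for all $L$. We measure a language by its place among the iterated halting problems $\emptyset^{(\alpha)}$. Finite $\alpha$ give the arithmetical languages, which include all computably enumerable ones. Computable ordinals $\alpha$ give the *hyperarithmetic* languages. Our first result is that two jumps cover this entire hierarchy.

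**Theorem 1** (Two jumps, two colors; see Theorem 4.2). *There is a 2-coloring scheme, with $c_L$ uniformly computable from $L^{(2)}$, that makes a countable collection of infinite languages identifiable whenever none of its members computes every hyperarithmetic set.*

So the Borel lower bound cannot be improved to give hyperarithmetic hard languages, even for one bit and Baire class two. The theorem is optimal in the following sense: no finite-palette scheme with a hyperarithmetic Borel code can force its hard languages to compute any further set (Proposition 5.7).

**The exact power of one jump.** A scheme that uses one jump is *limit-computable*. It is given by an algorithm that reads any infinite language in increasing order and revises each color finitely often. Here the size of the palette matters.

**Theorem 2** (One jump, upper bound; see Theorem 4.3). *For every $k\ge2$, there is a limit-computable $k$-coloring scheme that makes a countable collection of infinite languages identifiable whenever none of its members computes $\emptyset^{(\alpha)}$ for all $\alpha<\omega^{k-1}$.*

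**Theorem 3** (One jump, lower bound; see Theorem 5.1). *For every $k\ge2$, every limit-computable $k$-coloring scheme fails on some collection of infinite languages that is uniformly computable from $\emptyset^{(\omega^{k-1})}$.*

Each additional color therefore buys exactly one power of $\omega$. Two colors handle the arithmetical languages, the languages computable from true arithmetic need three, and at level $\omega^\omega$ no finite palette is enough. The hierarchy persists when schemes may use arbitrary real parameters, provided we pass to uncountable Borel families of languages (Corollary 5.8).

| | $\alpha<\omega$ | $\omega^{k-2}\le\alpha<\omega^{k-1}$, $k\ge3$ | $\alpha\ge\omega^\omega$ |
|---|---|---|---|
| One jump | 2 | $k$ | no finite palette |
| Two jumps | 2 | 2 | 2 |

*Table 1: The least number of colors with which a scheme makes the infinite languages computable from $\emptyset^{(\alpha)}$ identifiable, for computable $\alpha$.*

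**Earlier ideas that we use.** That sufficiently sparse sets compute prescribed hyperarithmetic sets is classical; see Solovay [Sol78]. Di Prisco and Todorčević observed that the shift graph is Borel 3-colorable on non-dominating sets, and Todorčević and Vidnyánszky [TV21] used this to prove complexity results. Our upper bounds also exploit non-domination. Towsner, Weisshaar and Westrick [TWW21] made theorems of Borel combinatorics fail among the hyperarithmetic sets by means of ill-founded Borel codes. Our scheme, in contrast, is an actual Borel map of class two.

Our lower bound takes two ideas from the finite-prefix argument of [CKP26a]: minimizing the set of attainable colors, and growing a language together with its sublanguages. Its use of Mathias conditions and Scott sets follows Cholak, Jockusch and Slaman [CJS01] and Monin and Patey [MP19].

## 2 Overview of Techniques

Identification fails when a language $L$ has proper sublanguages $K$ that carry the same colors as $L$ and contain arbitrarily long initial segments of it.

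### 2.1 Upper Bounds

**A code that survives deletions.** Suppose $K$ and $L$ use the same partition of $\mathbb N$ into intervals, and $K$ has many elements in infinitely many of them. On each crowded interval, each language writes a codeword that describes its own initial segment. No codeword is a subsequence of one with a different message, so matching colors force $K=L$.

**Finding the intervals.** We take halting times as interval lengths. A language that is too sparse to have crowded intervals bounds these times. It can therefore solve the halting problem and try again one jump higher. Any language that does not compute all hyperarithmetic sets eventually reaches a level where it is crowded.

**Agreeing on the level.** The sparser language $K$ might climb higher than $L$. With two jumps, a language can announce its level by a finite pattern. With one jump it knows only an increasing sequence of guesses, so it reports each increase as it happens, using one color for each power of $\omega$. Then $K$ cannot get ahead of $L$, because its reports are a subsequence of those of $L$. Nor can it fall behind, because its crowded intervals are crowded for $L$ too.

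### 2.2 Lower Bounds

Call a set *$P$-shattered* if its supersets can realize any pattern of colors from $P$ on it. We may build $K$ inside such a set, see which colors it receives, and then choose $L$ to copy them. This can fail only if $K$ receives a color outside $P$. We show that we then obtain a shattered set for a strictly larger palette.

The first two colors cost finitely many jumps. Each further color requires $\omega$ repetitions of the previous construction, and so does the final assembly of the hard collection. This gives $\omega^{k-1}$.

## 3 Preliminaries

Strings are identified with natural numbers by a computable bijection, and a *language* is an infinite subset of $\mathbb N$. We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ and set $\max\emptyset=-1$.

Given a scheme, a language $K$ *imitates* $L$ if $K\subsetneq L$ and $c_K(x)=c_L(x)$ for all $x\in K$.

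**Theorem 3.1** ([CKP26a, CKP26b]). *A countable collection $\mathcal C$ is identifiable in the limit under a scheme if and only if every $L\in\mathcal C$ has a finite subset that is contained in no imitator of $L$ from $\mathcal C$.*

An *obstruction* is a sequence $(L,K_0,K_1,\dots)$ in which every $K_n$ imitates $L$ and every finite subset of $L$ lies in some $K_n$. We then call $L$ *bad*. By Theorem 3.1, the members of an obstruction form a non-identifiable collection, and every countable collection with no bad member is identifiable.

A scheme is *limit-computable* if there is a computable palette-valued function $\Phi$ such that, for every language $L=\{x_0<x_1<\cdots\}$ and every $y\in L$,
$$c_L(y)=\lim_{n\to\infty}\Phi(\{x_0,\dots,x_n\},y).$$
By the limit lemma, this holds exactly when $c_L$ is uniformly computable from $L^{(1)}$.

We use standard computability theory [Soa87, Sac90]. A $\Pi^0_1(L)$ class is the set of paths through an $L$-computable tree. König's lemma gives the following.

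**Fact 3.2.** *Let $\mathcal K$ be a $\Pi^0_1(L)$ class of functions, all bounded pointwise by a given $L$-computable function. Uniformly in these data:*

1. *the statement $\mathcal K\neq\emptyset$ is $\Pi^0_1(L)$;*
2. *if $\mathcal K\ne\emptyset$, then $L^{(1)}$ computes its leftmost member;*
3. *if $\mathcal K$ has exactly one member, then $L$ computes it.*

**Tables of halting times.** Let $\mathrm{time}(g,e)$ be $t+1$ if machine $e$ with oracle $g$ halts on empty input in exactly $t$ steps, and $0$ if it never halts. Let $\prec$ be a computable linear order on $\mathbb N$. For $g:\mathbb N^2\to\mathbb N$, let $g_{\prec b}$ agree with $g$ on the rows $a\prec b$ and vanish elsewhere. A *table* for a computable initial segment $D$ is a function $g$ with
$$g(b,e)=\mathrm{time}(g_{\prec b},e)\ \text{ for } b\in D,\qquad g(b,e)=0\ \text{ for } b\notin D.$$
The tables for $D$ form a $\Pi^0_1$ class, uniformly in $D$. If $D$ is well-ordered, there is exactly one table, and it is a presentation of the usual jump hierarchy along $D$. When $\{b:b\prec a\}$ is well-ordered, we write $h_a$ for its table.

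We use two kinds of order.

- For the ordinals below $\omega^{k-1}$, coded by Cantor normal form, we have $h_\alpha\equiv_T\emptyset^{(\alpha)}$ for all $\alpha\le\omega^{k-1}$.
- A *Harrison order* [Har68] is a computable linear order that has an initial segment of every computable ordinal type. Every hyperarithmetic set is computable from $h_a$ for some $a$ in its well-founded part.

**Scott sets.** A *Scott set* $\mathcal M$ is a family of sets, closed under joins and Turing reductions, that meets every nonempty $\Pi^0_1(X)$ class of sets with $X\in\mathcal M$. A family closed under joins, reductions and the jump is a Scott set. An *enumeration* of $\mathcal M$ is a set whose rows are exactly the members of $\mathcal M$. Every $X$ belongs to a Scott set that has an enumeration arithmetical in $X$ [Sim09, §VIII.2].

## 4 Explicit collection-independent colorings

Both schemes use the same code. For $r\in\mathbb N$, a language $L$ and a *flag* $f\in\{0,1\}$, put
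$$u=2+f+2\sum_{x\in L,\;x<r}2^x,\qquad v=2^{r+1}+3-u .$$
Then $u,v\ge2$. An *$r$-codeword* with *message* $(f,L\cap[0,r))$ is a word $1^u0^m1^v0$ with $m\ge1$. There is one of every length at least
$$\ell(r):=2^{r+1}+5 .$$
The number of ones determines $r$, and $u$ then determines the message. Words are always written on sets in increasing order.

**Lemma 4.1.** *If one $r$-codeword is a subsequence of another, they have the same message.*

*Proof.* The two words have equally many ones, so the embedding uses every one of the longer word. The first zero of the shorter word has $u$ ones before it and $v>0$ ones after it. The same holds for its image, which therefore lies in the middle run of zeros. So the longer word also begins with exactly $u$ ones. ∎

### 4.1 Two jumps and two colors

**Theorem 4.2.** *There is a 2-coloring scheme, with $c_L$ uniformly computable from $L^{(2)}$, under which every bad language computes every hyperarithmetic set.*

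*Proof.* Fix a Harrison order $\prec$, and let $\sigma(r)=\ell(0)+\dots+\ell(r)$. For $L=\{x_0<x_1<\cdots\}$, put $a\in S(L)$ if there are $m\in\mathbb N$ and a table $g$ for $\{b:b\prec a\}$ such that
$$g(b,e)\le x_{m+\sigma(\langle b,e\rangle)}\qquad\text{for all } b,e. \tag{1}$$
By Fact 3.2, $S(L)$ is $\Sigma^0_2(L)$. It is an initial segment of $\prec$, because tables can be truncated. Also, $K\subseteq L$ implies $S(K)\supseteq S(L)$.

**The intervals.** For $b\in S(L)$, take the least $m$ that witnesses this, and then the leftmost witnessing table $g$. Set $q_L(\langle b,e\rangle)=\mathrm{time}(g,e)$. For $b\notin S(L)$, set $q_L(\langle b,e\rangle)=0$. Since $L^{(1)}$ computes $g$, the function $q_L$ is uniformly computable from $L^{(2)}$. Partition $\mathbb N$ into consecutive intervals $I_0,I_1,\dots$ with $|I_r|=q_L(r)+1$.

**The coloring.** First define a base coloring. If $|L\cap I_r|\ge\ell(r)$, write on $L\cap I_r$ the $r$-codeword with message $(0,L\cap[0,r))$. Otherwise write zeros. Every maximal run of ones has length at least two, so $010$ does not occur in the base coloring.

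Call $a$ a *record* for $L$ if $a\notin S(L)$, and $a\prec b$ for every numerically smaller $b\notin S(L)$. For each record $a$, overwrite the colors of $x_{3a},x_{3a+1},x_{3a+2}$ by $010$. This defines $c_L$ for every $L$, uniformly from $L^{(2)}$. The $a$-th triple has colors $010$ exactly when $a$ is a record.

**Correctness.** Suppose $L$ fails to compute some hyperarithmetic set. Then it fails to compute $h_b$ for some $b$ in the well-founded part, and Fact 3.2 gives $b\notin S(L)$. Hence $S(L)=\{b:b\prec a\}$ for some $a$ in the well-founded part. This $a$ is a record, and no numerically larger element is.

Suppose that an imitator $K$ contains $\{x_0,\dots,x_{3a+2}\}$. Its $a$-th triple has colors $010$, so $a\notin S(K)$. Since $S(K)$ is an initial segment containing $S(L)$, we get $S(K)=S(L)$. So the two languages have the same records. By uniqueness of tables,
$$q_K(\langle b,e\rangle)=q_L(\langle b,e\rangle)=h_a(b,e),$$
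so they also have the same intervals.

We claim that $|K\cap I_r|\ge\ell(r)$ for infinitely many $r$. Otherwise there is an $m$ such that, for every $r$, the set $K$ has at most $m+\sigma(r)$ elements in $I_0\cup\dots\cup I_r$. The element of $K$ with index $m+\sigma(r)$ then exceeds $q_K(r)$. So $h_a$ satisfies (1) for $K$, which contradicts $a\notin S(K)$.

For all large $r$ of this kind, nothing in $I_r$ is overwritten, and the codeword of $K$ is a subsequence of the codeword of $L$. Lemma 4.1 gives $K\cap[0,r)=L\cap[0,r)$. Thus $K=L$, a contradiction. Hence $L$ is not bad. ∎

### 4.2 One jump and $k$ colors

**Theorem 4.3.** *For every $k\ge2$, there is a limit-computable $k$-coloring scheme under which every bad language computes $\emptyset^{(\alpha)}$ for all $\alpha<\omega^{k-1}$.*

*Proof.* Let $\lambda=\omega^{k-1}$, and identify the ordinals below $\lambda$ with their codes. The *top digit* of such an ordinal is its coefficient of $\omega^{k-2}$.

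**Reports.** For $\alpha\le\beta<\lambda$, write uniquely
$$\beta=\alpha+\omega^{d_1}+\dots+\omega^{d_n},\qquad d_1\ge\dots\ge d_n .$$
The *report* $w(\alpha,\beta)$ is the word of colors $d_i+2$, with the terms $d_i=k-2$ omitted. Its letters lie in $\{2,\dots,k-1\}$, so it is always empty when $k=2$. For a word $e=i_1\cdots i_n$ over these letters, let $\|e\|=\omega^{i_1-2}+\dots+\omega^{i_n-2}$. We need three properties.

- **(R1)** If $e$ is a subsequence of $e'$, then $\|e\|\le\|e'\|$.
- **(R2)** If $\alpha\le\beta$ have the same top digit, then $\alpha+\|w(\alpha,\beta)\|=\beta$.
- **(R3)** If $\alpha'\le\alpha\le\beta$, then $w(\alpha,\beta)$ is a suffix of $w(\alpha',\beta)$.

The first is monotonicity of ordinal addition. The second holds because no term is omitted. The third holds because the normal form of $\gamma+\delta$ ends with that of $\delta$.

**The coloring.** For $g:\mathbb N^2\to\mathbb N$ and $\beta<\lambda$, partition $\mathbb N$ into consecutive intervals $I^g(\beta,0),I^g(\beta,1),\dots$, where $I^g(\beta,n)$ has length $g(\beta,n)+1$. Write $I(\beta,n)$ when $g=h_\lambda$.

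We color $L$ in *epochs*. An epoch starts at a position $z$ and inherits a level $\alpha$; initially $z=\alpha=0$. For $\beta\in[\alpha,\lambda)$, let $R_\beta$ be $L\cap[z,\infty)$ with its first $|w(\alpha,\beta)|$ elements removed. Call $(\beta,n)$ a *candidate* if
$$|R_\beta\cap I(\beta,n)|\ge\ell(\langle\beta,n\rangle).$$

If there is no candidate, the epoch does not take place, and the rest of $L$ gets color $0$. Otherwise the lexicographically least candidate $(\beta,n)$ is the *pair* of the epoch, $\beta$ is its *level*, and $R_\beta\cap I(\beta,n)$ is its *block*. We write $w(\alpha,\beta)$ on the removed elements, then zeros up to the block, and then a $\langle\beta,n\rangle$-codeword for $L$ on the block. The next epoch starts just after $I(\beta,n)$ and inherits $\beta$.

The flag of the codeword is $1$ exactly when the next epoch takes place and its level has the same top digit as $\beta$. The epochs do not depend on the flags, so this is not circular. Distinct epochs have distinct pairs.

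**One jump suffices.** Suppose that at the start of an epoch we have an index for computing $h_\alpha$ from $L$. For $\gamma\in[\alpha,\lambda]$, let $\mathcal K_\gamma$ be the class of tables $g$ for $[0,\gamma)$ such that
$$|R_\beta\cap I^g(\beta,n)|<\ell(\langle\beta,n\rangle)\qquad\text{for all }\beta\in[\alpha,\gamma),\ n\in\mathbb N .$$
This is a $\Pi^0_1(L)$ class. It equals $\{h_\gamma\}$ if there is no candidate of level below $\gamma$, and it is empty otherwise.

It also has an $L$-computable bound. Rows below $\alpha$ agree with $h_\alpha$, and rows from $\gamma$ on vanish. For $\beta\in[\alpha,\gamma)$, the value $g(\beta,n)$ is at most the element of $R_\beta$ with index $\sum_{j\le n}\ell(\langle\beta,j\rangle)$.

By Fact 3.2, $L^{(1)}$ can test $\mathcal K_\lambda$ to decide whether there is a candidate. If there is none, $L$ computes $h_\lambda$. If there is one, $L^{(1)}$ finds the level as the unique $\beta$ with $\mathcal K_\beta\neq\emptyset=\mathcal K_{\beta+1}$, and obtains an index for computing $h_\beta$ from $L$. It can then compute row $\beta$ of $h_\lambda$, and hence the block. Each color depends on finitely many epochs, so the scheme is limit-computable. We have also shown that $L$ computes $h_\beta$ for every level $\beta$ that it reaches.

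**Correctness.** Suppose $L$ fails to compute $\emptyset^{(\alpha)}$ for some $\alpha<\lambda$. Then it has infinitely many epochs, and their levels are bounded below $\lambda$. So from some epoch $j$ on, the top digit is constant and every flag is $1$. Let $T$ consist of the elements of $L$ up to the end of block $j$, and suppose an imitator $K$ contains $T$.

Call an epoch of $K$ *matched* if some epoch of $L$, numbered $j$ or later, has the same pair and the same message. In any language, the maximal runs of ones come two at a time from successive codewords. The set $T$ is an initial segment of both languages, and its last color is $0$. So $K$ has a $j$-th codeword, with the same runs of ones as that of $L$. Hence epoch $j$ of $K$ is matched.

We show that a matched epoch is followed by a matched epoch. Then $K\cap[0,r)=L\cap[0,r)$ for infinitely many $r$, which contradicts $K\neq L$.

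Let the matched epoch have level $\beta$. In both languages, the next epoch starts at the same position $z$ and inherits $\beta$. Since the flag is $1$, the next epoch of $K$ takes place. Its pair $(\beta',n')$ has a level with the same top digit as $\beta$. Let $y$ be the first element of its block. Its report $e=w(\beta,\beta')$ is written inside $[z,y)$. Let $E$ be the last epoch of $L$ that starts at or before $y$, and let $\gamma$ be its level.

*First, $\gamma\ge\beta'$.* Let $\bar e$ be the word of colors $\ge2$ that $L$ shows in $[z,y)$. Then $e$ is a subsequence of $\bar e$, so (R1) and (R2) give
$$\beta'=\beta+\|e\|\le\beta+\|\bar e\|\le\gamma. \tag{2}$$
The last inequality is strict unless the report of $E$ is complete before $y$.

*Second, $\gamma\le\beta'$.* Otherwise consider the first epoch of $L$ with level above $\beta'$. It starts at some $z^*\in[z,y]$ and inherits some $\alpha\in[\beta,\beta']$. Write $e=e_1e_2$, where $e_1$ is the part written before $z^*$, and put $\alpha'=\beta+\|e_1\|$. As in (2), we have $\alpha'\le\alpha$. Since $e_2=w(\alpha',\beta')$, property (R3) gives
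$$|w(\alpha,\beta')|\le|e_2|\le|L\cap[z^*,y)| .$$
For this epoch, therefore, $R_{\beta'}$ contains $L\cap[y,\infty)$, and so contains the block of $K$. This makes $(\beta',n')$ a candidate, contradicting the choice of the least candidate.

Thus $E$ has level $\beta'$, and by (2) its report is complete before $y$. So $(\beta',n')$ is a candidate for $E$, and the pair $(\beta',n)$ of $E$ has $n\le n'$. The next epoch of $L$ starts after $y\in I(\beta',n')$, so $n\ge n'$. The pairs are equal, and the block of $E$ contains that of $K$. By Lemma 4.1, the messages are equal too. ∎

**Remark 4.4** (Finite languages). Finite languages can be added to the collections in Theorems 1 and 2 without a new color. Color them entirely $0$. The finite subsets of $L$ chosen in both proofs contain an element of color $1$, so no finite language containing them has the same colors as $L$.

## 5 No limit-computable $k$-coloring at level $\omega^{k-1}$

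**Theorem 5.1.** *For $k\ge2$, every limit-computable $k$-coloring scheme has an obstruction computable from $\emptyset^{(\omega^{k-1})}$.*

Fix such a scheme and its approximation $\Phi$.

### 5.1 Shattered sets and obstructions

A *condition* is a pair $(s,A)$ consisting of a finite *stem* $s$ and an infinite *reservoir* $A$. A set lies *above* $s$ if all its elements exceed $\max s$. The condition $(s\cup u,B)$ *extends* $(s,A)$ if $u\subseteq A$ lies above $s$ and $B\subseteq A$.

We say that $(s,A)$ *fixes color $i$ at $y\in s$* if $\Phi(s\cup u,y)=i$ for every finite $u\subseteq A$ above $s$. Fixed colors persist under extension. If a language is the union of the stems in a sequence of successive extensions, it has every color fixed along that sequence.

**Lemma 5.2.** *For every condition $(s,A)$ and every $b$, there is a nonempty finite $u\subseteq A$ with $\min u>b$ such that $(s\cup u,A)$ extends $(s,A)$ and fixes a color at every point of $s$.*

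*Proof.* Add one large element of $A$, and then treat the points $y\in s$ in turn. As long as no color is fixed at $y$, we can lengthen the stem within $A$ so as to change $\Phi(\cdot,y)$. This must stop, since otherwise we would build a language on which $\Phi$ has no limit. ∎

**Definition 5.3.** Let $P$ be a set of colors. An infinite $W\subseteq A$ above $s$ is *$P$-shattered over $(s,A)$* if, for every finite $u\subseteq W$ and every $\pi:u\to P$, some extension $(t,W)$ of $(s,A)$ with $u\subseteq t$ fixes the colors $\pi$ on $u$.

This property passes to infinite subsets of $W$. It also passes from $(s,A)$ to any condition that $(s,A)$ extends. For $P=\emptyset$, it holds for every infinite $W\subseteq A$ above $s$.

A *tower* is a sequence $B_0\supseteq B_1\supseteq\cdots$ of infinite sets. We write $(t,m)$ for the *tower condition* $(t,B_m)$, and require extensions between tower conditions not to decrease $m$.

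**Lemma 5.4.** *Fix a tower, a tower condition $\rho$, a set $N\subseteq\mathbb N$ and a set $P$ of colors. Suppose that every tower condition $p=(t,m)$ extending $\rho$ has the following properties.*

- **(a)** *For every $b$, there is a nonempty $u\subseteq N$ with $\min u>b$ such that some extension $(t\cup u,m')$ of $p$ fixes a color at every point of $t$.*
- **(b)** *Every color that $p$ fixes at a point of $N$ belongs to $P$.*
- **(c)** *There is a number $p^*\ge m$ such that, for every finite $u\subseteq N\cap B_{p^*}$ above $t$ and every $\pi:u\to P$, some tower condition extending $p$ fixes $\pi$.*

*Then there is an obstruction. It is computable from any oracle that computes $N$, the tower, the map $p\mapsto p^*$, and the fixing relation for tower conditions.*

*Proof.* All conditions below are tower conditions extending $\rho$. Call a finite set *free for $p$* if it lies in $N\cap B_{p^*}$ and above the stem of $p$.

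**Forks.** Given $(s,m)$, use (a) to obtain $k^{|s|}+1$ extensions $p_j=(s\cup a_j,m_j)$, each of which fixes all colors on $s$. By raising the index $m$ before each application, we can make $a_j$ nonempty and free for all earlier $p_i$. Two of these extensions, say $p_i$ and $p_j$ with $i<j$, fix the same colors on $s$. Call $(p_i,p_j)$ a *fork* at $(s,m)$, with *pending set* $a_j$. Every extension of $p_j$ omits $a_i$.

**The construction.** At the start of round $n$, we have a condition $p$ approximating $L$ and conditions $q_0,\dots,q_{n-1}$ approximating $K_0,\dots,K_{n-1}$. The stem of each $q_j$ contains a pending set $u_j$. We maintain two invariants:

- the sets $u_j$ are pairwise disjoint and free for $p$;
- every other point of the stem of $q_j$ is in the stem of $p$, and the two conditions fix the same color there.

Initially $p=\rho$. Let $u=\bigcup_{j<n}u_j$. Round $n$ has three steps.

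1. For each $\pi:u\to P$, use (c) to choose an extension $p_\pi$ of $p$ that fixes $\pi$. Choose a fork $(p^+_\pi,q_\pi)$ at $p_\pi$.
2. Use (a) to extend each $q_j$ by a nonempty set $v_j$, so that all colors on its old stem become fixed. By raising indices and bounds first, make the $v_j$ disjoint, free for every $p_\pi^+$, and above the stem of every $q_\pi$.
3. By (b), the colors now fixed on the sets $u_j$ form a pattern $\pi:u\to P$. Replace $p$ by $p_\pi^+$ and each $u_j$ by $v_j$. Let $q_n=q_\pi$, and let $u_n$ be the pending set of its fork.

The invariants are preserved, because $p_\pi^+$ copies the colors on the old pending sets and agrees with $q_\pi$ on the stem of $p_\pi$.

Let $L$ and $K_n$ be the unions of their stems. They are infinite, and $K_n\subseteq L$ has the same colors as $L$. The fork in round $n$ makes the inclusion proper. It also puts into $K_n$ an initial segment of $L$ with at least $n$ elements. So we have an obstruction. Each choice was a search for a finite object whose required properties the oracle can check. ∎

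### 5.2 Gaining a color

The next lemma is the main step. To control colors, we must restrict to a set $N$ outside our Scott set. The difficulty is to do so without creating new ways of fixing colors.

**Lemma 5.5.** *Let $\mathcal M$ be a Scott set with enumeration $Z$, and let $(s,A)$ be a condition with $A\in\mathcal M$. Let $P$ be a set of colors, possibly empty. Suppose that over every extension of $(s,A)$ with reservoir in $\mathcal M$, there is a $P$-shattered set in $\mathcal M$. Then at least one of the following holds.*

1. *There is an obstruction arithmetical in $Z$.*
2. *For some $Q\supsetneq P$ with $|Q|\ge2$, there is a $Q$-shattered set over $(s,A)$ that is arithmetical in $Z$.*

*Proof.* Number the triples $e=(t,y,i)$, where $t$ is finite, $y\in t$ and $i$ is a color. Let
$$\mathcal C_e=\{X\subseteq\mathbb N:\ \Phi(t\cup u,y)=i\text{ for all finite }u\subseteq X\text{ above }t\}.$$
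This is a $\Pi^0_1$ class closed under subsets.

**The tower.** Start with $B_0=A$. Given $B_m$, call $m$ *realized* if some infinite subset of $B_m$ lies in $\mathcal C_m\cap\mathcal M$, and in that case pass to such a subset. Then apply the hypothesis finitely many times to shrink further. This gives $B_{m+1}\in\mathcal M$ that is $P$-shattered over every extension $(t,B_m)$ of $(s,A)$ with $\max t\le m$. If $m$ is realized, then $B_{m+1}\in\mathcal C_m$.

**Small sets.** Call $X\subseteq\mathbb N$ *small* if, for some $m$, the set $X\cap B_m$ is covered by a finite set together with finitely many members of classes $\mathcal C_e$ with $e$ unrealized. Small sets are closed under subsets and finite unions.

We claim that $\mathbb N$ is not small. Suppose $B_m\subseteq F\cup X_1\cup\dots\cup X_n$, where $F$ is finite, $X_j\in\mathcal C_{e_j}$, and each $e_j$ is unrealized. We may assume $m\ge e_j$ for all $j$. The tuples $(X_1,\dots,X_n)$ with these properties form a nonempty $\Pi^0_1(B_m)$ class, so one of them lies in $\mathcal M$. For that tuple, some $X_j\cap B_m$ is infinite. It shows that $e_j$ is realized, a contradiction.

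Next, *every set $N$ that is not small satisfies property* (a). Given $(t,m)$, the set $N\cap B_m$ is infinite. Lemma 5.2 gives a suitable $u\subseteq N\cap B_m$ such that $(t\cup u,N\cap B_m)$ fixes a color $i_y$ at each $y\in t$. Thus $N\cap B_m\in\mathcal C_e$ for $e=(t\cup u,y,i_y)$. Since $N$ is not small, each such $e$ is realized. So $(t\cup u,m')$ fixes the same colors for large $m'$.

**Attainable colors.** For a tower condition $p=(t,m)$ extending $(s,0)$, let $Y(p,i)$ be the set of $y>\max t$ at which some tower condition extending $p$ fixes $i$.

List these countably many sets. Starting from $N_0=\mathbb N$, split the current set by the next $Y(p,i)$ and keep a half that is not small. This produces $N_0\supseteq N_1\supseteq\cdots$. Define
$$Q(p)=\{i:\ Y(p,i)\supseteq N_j\text{ for some }j\}.$$
If $i\notin Q(p)$, then $Y(p,i)$ is disjoint from some $N_j$. Every $N_j$ meets every $B_m$ in an infinite set. We obtain three facts.

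- $Q(p)\ne\emptyset$. Indeed, Lemma 5.2 shows that $\bigcup_iY(p,i)$ contains every element of $B_m$ above $t$.
- $P\subseteq Q(p)$. Indeed, for $i\in P$, shattering gives $Y(p,i)\supseteq B_{\max(m,\max t)+1}$.
- $Q(p)$ can only shrink when $p$ is extended, since the same is true of each $Y(p,i)$.

Choose $\rho$ so that $Q=Q(\rho)$ has least size. Then $Q(p)=Q$ for all $p$ extending $\rho$. Take an $N_j$ disjoint from $Y(\rho,i)$ for all $i\notin Q$, and let $N$ be its part above the stem of $\rho$. Properties (a) and (b) of Lemma 5.4 now hold for $\rho$, $N$ and $Q$.

All of these objects are computable from one finite jump of $Z$. The tower is built by choosing least indices that satisfy fixed arithmetical conditions, so the sets $Y(p,i)$ are uniformly arithmetical in $Z$. Each $N_j$ is a finite Boolean combination of them. Smallness is arithmetical as well, since by compactness the existence of a cover with given $m,F,e_1,\dots,e_n$ is $\Pi^0_1$ in the set being covered.

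**The two outcomes.** If $Q=P$, then (c) holds with $p^*=\max(m,\max t)+1$. If $|Q|=1$, then (c) holds with $p^*=m$: add $u$ to the stem, and apply (a) and (b). In either case, Lemma 5.4 gives the first outcome.

Otherwise $Q\supsetneq P$ and $|Q|\ge2$. We choose $w_0<w_1<\cdots$ and, for each $\pi\in Q^n$, a tower condition $p_\pi=(t_\pi,m_\pi)$ that fixes $\pi$ on $w_0,\dots,w_{n-1}$. Start with $\rho$ for the empty pattern. Given the conditions for $Q^n$, choose
$$w_n\in\bigcap_{\pi\in Q^n,\ i\in Q}Y(p_\pi,i).$$
The intersection is nonempty because it contains some $N_j$. Then choose $p_{\pi i}$ extending $p_\pi$ and fixing $i$ at $w_n$.

Let $W=\{w_0,w_1,\dots\}$. For $\pi\in Q^n$, the elements of $W$ above $t_\pi$ are the $w_l$ with $l\ge n$, and they all lie in $B_{m_\pi}$. So $(t_\pi,W)$ extends $(s,A)$ and fixes $\pi$. Thus $W$ is $Q$-shattered over $(s,A)$, and it is arithmetical in $Z$. ∎

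### 5.3 Proof of the lower bound

*Proof of Theorem 5.1.* Let $\lambda=\omega^{k-1}$, and suppose that $\emptyset^{(\lambda)}$ computes no obstruction. For $\beta<\lambda$ and $1\le j\le k-1$, put
$$\mathcal M(\beta,j)=\{X:\ X\le_T\emptyset^{(\beta+\alpha)}\text{ for some }\alpha<\omega^j\}.$$
This family is closed under the jump, so it is a Scott set. It has an enumeration computable from $\emptyset^{(\beta+\omega^j)}$.

**Claim 5.6.** *Over every condition $(s,A)$ with $A\in\mathcal M(\beta,j)$, there is a $P$-shattered set in $\mathcal M(\beta,j)$ for some $P$ with $|P|\ge j+1$.*

We prove this by induction on $j$, for all $\beta$ at once. Since $\mathcal M(\beta+\alpha,j)=\mathcal M(\beta,j)$ for $\alpha<\omega^j$, at each step it suffices to treat $A\le_T\emptyset^{(\beta)}$.

For $j=1$, apply Lemma 5.5 with $P=\emptyset$, using a Scott set that contains $A$ and has an enumeration arithmetical in $A$. Our assumption excludes the first outcome, and the second gives the claim.

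Now assume the claim for some $j<k-1$, and let $\mathcal M=\mathcal M(\beta,j)$. For a condition with reservoir in $\mathcal M$, call $P$ *available* if $|P|\ge j+1$ and $\mathcal M$ contains a $P$-shattered set over that condition. The family of available sets is finite and nonempty, and it can only shrink under extension. Pass to an extension of $(s,A)$ where this family is minimal, and choose an available $P$. Then $P$ remains available at all further extensions with reservoir in $\mathcal M$, so Lemma 5.5 applies.

Every set arithmetical in $\emptyset^{(\beta+\omega^j)}$ belongs to $\mathcal M(\beta,j+1)$, and is therefore computable from $\emptyset^{(\lambda)}$. So the first outcome is again excluded. The second gives a set in $\mathcal M(\beta,j+1)$ that is shattered by at least $j+2$ colors over the extension, and hence over $(s,A)$. This proves the claim.

Finally, take $\beta=0$ and $j=k-1$, so that $P$ is the whole palette. Starting from $B_0=\mathbb N$, build a tower in $\mathcal M(0,k-1)$ in which $B_{m+1}$ is $P$-shattered over $(t,B_m)$ for every $t\subseteq[0,m]$.

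A member of $\mathcal M(0,k-1)$ is named by an ordinal $\alpha<\lambda$ and a reduction to $\emptyset^{(\alpha)}$. Since $\lambda$ is a limit ordinal, $\emptyset^{(\lambda)}$ decides any fixed arithmetical property of such sets from their names. It can therefore find the tower by search, and decide its fixing relation.

Apply Lemma 5.4 with $N=\mathbb N$ and $\rho=(\emptyset,0)$. Property (a) is Lemma 5.2, property (b) is trivial, and (c) holds with $p^*=\max(m,\max t)+1$. We obtain an obstruction computable from $\emptyset^{(\lambda)}$, a contradiction. ∎

A language computable from $\emptyset^{(\alpha)}$ does not compute $\emptyset^{(\alpha+1)}$, and one color fails already on the cofinite languages. So Theorems 4.2, 4.3 and 5.1 give every entry of Table 1.

### 5.4 Consequences for Borel schemes

We first show that Theorem 4.2 cannot be pushed past the hyperarithmetic sets.

**Proposition 5.7.** *Suppose a scheme has a finite palette and a hyperarithmetic Borel code. If $X$ is not hyperarithmetic, then some bad language does not compute $X$.*

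*Proof.* The obstructions form a $\Sigma^1_1$ class. It is nonempty by Theorem 3.1 and the Borel lower bound of [CKP26a]. Kreisel's basis theorem [Sac90, Chapter III] says that every nonempty $\Sigma^1_1$ class has a member that does not compute a given non-hyperarithmetic set. ∎

Our results also give a hierarchy with no computability restriction on the scheme. As in [CKP26a], view a scheme as the map from a language to its sequence of colors. It has *Baire class one* if it is a pointwise limit of continuous maps, and *class two* if it is a pointwise limit of class one maps. Say that it *handles* a family of languages if it makes every countable subfamily identifiable.

**Corollary 5.8.** *For every computable ordinal $\alpha$, there is a Borel family $\mathcal F_\alpha$ of languages with the following properties.*

1. *For $k\ge2$, some $k$-coloring scheme of Baire class one handles $\mathcal F_\alpha$ if and only if $\alpha<\omega^{k-1}$.*
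2. *Some 2-coloring scheme of Baire class two handles $\mathcal F_\alpha$.*

*Proof.* For $X\in2^{\mathbb N}$, let $\tau_X(n)$ be the length-lexicographic code of the first $n$ bits of $X$. The languages of the form $\tau_X[L]$ form an effectively closed set, and each of them uniformly computes its $X$ and $L$. So
$$\mathcal F_\alpha=\{\tau_X[L]:\ X\in2^{\mathbb N},\ L\text{ infinite},\ L\le_TX^{(\alpha)}\}$$
is Borel.

The proofs above relativize uniformly to an oracle $X$, with the same linear orders. Color $\tau_X[L]$ as the $X$-relativized scheme of Theorem 4.3 or Theorem 4.2 colors $L$, and color all other languages $0$. The resulting schemes use one and two jumps, so they have Baire class one and two, respectively.

Every sublanguage of $\tau_X[L]$ has the same $X$. So if $\tau_X[L]$ is bad, then $L\oplus X$ computes $X^{(\alpha+1)}$, provided in the first case that $\alpha<\omega^{k-1}$. No member of $\mathcal F_\alpha$ does this, which proves both upper bounds.

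Conversely, a $k$-coloring scheme of Baire class one is limit-computable relative to some $X$. The same then holds for the scheme $L\mapsto c_{\tau_X[L]}\circ\tau_X$. By Theorem 5.1 relative to $X$, that scheme has an obstruction computable from $X^{(\omega^{k-1})}$. If $\alpha\ge\omega^{k-1}$, its image under $\tau_X$ is an obstruction inside $\mathcal F_\alpha$. ∎

**AI Disclosure.** This paper was written by an AI system.
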